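\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1.}\ }

\begin{document}

\title{Adaptive Control for a Class of Nonlinear Systems with
  Uncontrollable Pieces: The Critical Fraction of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the plants of Ord\'o\~nez and Passino, in which strict feedback
  ``pieces'' of order $n$ are interpolated through a scheduling variable. Their
  controller uses the whole state, needs positive lower bounds on all gains, and
  reaches a residual set. We let the gains vanish and change sign, and give one
  adaptive controller that measures only the first state and the scheduling
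  variable and drives the state and the input exponentially to zero. We assume
  that, along the solution, the drift grows at most linearly, the gains are
  bounded, the first $n-1$ gains are uniformly continuous in time, and the sign
  of the product of the gains is determined by the scheduling variable. No bound
  has to be known. The product must stay away from zero during a fraction of the
  time larger than a number $d_n$. This number is optimal: for each smaller
  positive fraction, the class contains a linear plant that no deterministic
  causal controller keeps bounded under all schedules, even with a known model
  and a measured state. We prove that $d_2=0.2178\ldots$ and that
  $1-30/(n+28)\le d_n\le 1-1/n$.
\end{abstract}

\section{Introduction}

Adaptive backstepping \cite{KKK} applies to plants in strict feedback form, where
each state drives the preceding one through a nonzero gain. Ord\'o\~nez and
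Passino \cite{OP} considered interpolations of finitely many such plants, with
weights that depend on a scheduling variable. Their main theorem gives
convergence to a residual set for solutions that remain in a compact set. It
needs the state, the weights, and the scheduling variable with its derivatives.
It also needs every gain to have a positive lower bound and a bounded rate of
change.

Much more is now known. Prescribed performance and funnel control handle unknown
nonlinearities of arbitrary growth without approximators \cite{BR,BIR}.
Time-varying parameters with unknown bounds are treated in \cite{KAK}, and exact
regulation under parameter variations in \cite{CA}. Adaptive output feedback is
available for an unknown linear growth rate \cite{LL} and for time-varying gains
with unknown bounds \cite{YZL}. These designs rely on the input being effective
at all times. They do not cover a structure in which some pieces are
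uncontrollable.

Vanishing gains have been studied under persistent excitation, mostly for linear
plants. Stabilizers are known for a measured smooth gain \cite{SA} and for a
Lipschitz gain in dimension two \cite{MCS}. Extremum seeking gives semi-global
practical stability when the excitation window is short \cite{SK}. The work
closest to ours is that of Chitour and Sigalotti \cite{CS}, who apply constant
linear state feedback to a known linear plant with a measurable input gain. They
show that every decay rate is attainable if the gain is active for a large
fraction of the time, and that in dimension two this fails for a small fraction.
They also ask what happens as the dimension grows. The observation that this
fraction has a threshold is theirs.

In this paper we remove the lower bounds on the gains from the theorem of
\cite{OP}, replace the residual set by exponential convergence, and use only one
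state. Theorem~\ref{main} does this when the plant is controllable during a
fraction $d>d_n$ of the time, under conditions (A1)--(A3) below on growth,
continuity and sign. These conditions follow from the hypotheses of \cite{OP}. The
result is global for the plants with linear growth described in Section~2. For
faster growth it is conditional, as in \cite{OP}, on the state remaining in a
compact set, so it does not replace \cite{BR} when control is never lost.
Theorem~\ref{converse} shows that no deterministic causal controller, however
nonlinear or well informed, can lower $d_n$. Thus ignorance of the model and of
$n-1$ states costs nothing in the critical fraction. Theorem~\ref{values} computes
$d_2$ and the order of $1-d_n$. We know of no published result that identifies
this threshold over all causal controllers or attains it for an unknown nonlinear
plant.

Several tools are borrowed. Searching through a list of controllers goes back to
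\cite{Mar,FB}, the high-gain observer is that of \cite{EK}, and domination of a
triangular drift by scaling is as in \cite{QL}. Norms are used as control Lyapunov
functions in \cite{Bla}, and smoothing a norm by averaging is standard in convex
geometry \cite{Sch}. Our constraint on the duration of the losses has the form
used in \cite{DPT}.

\section{Direct Adaptive Control}

The plants of \cite{OP} have the form
\begin{equation}\label{plant}
  \dot x_i=\sum_{j=1}^R\rho_j(v)\bigl(\phi_i^j(X_i)+\psi_i^j(X_i)x_{i+1}\bigr),
  \qquad i=1,\dots,n,
\end{equation}
where $X_i=[x_1,\dots,x_i]^\top$, $x=X_n$ is the state, and $x_{n+1}=u$ is the
input. We take the $\rho_j$ continuous, the $\phi_i^j$ and $\psi_i^j$ locally
Lipschitz, and the scheduling variable $v:[0,\infty)\to\R^q$ bounded and Lebesgue
measurable. None of $R$, $\rho_j$, $\phi_i^j$, $\psi_i^j$ is known. Along a
solution, write
\[
  \phi_i(t)=\sum_j\rho_j(v)\phi_i^j(X_i),\qquad
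  \psi_i(t)=\sum_j\rho_j(v)\psi_i^j(X_i),\qquad
  g(t)=\psi_1(t)\cdots\psi_n(t).
\]
The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue
measure of a set. We consider solutions that have the following properties on
their interval of existence $I$. The constants $L$, $d$, $\tau_0$ and the function
$\chi$ are unknown and may depend on the solution.
\begin{itemize}
\item[(A1)] $|\phi_i|\le L|X_i|$ and $|\psi_i|\le L$ for $i=1,\dots,n$.
\item[(A2)] $\psi_1,\dots,\psi_{n-1}$ are uniformly continuous functions of time.
\item[(A3)] There is a continuous $\chi:\R^q\to\R$ such that $\chi(v)g\ge0$ on
  $I$, and the set $E=\{t\in I:\chi(v(t))g(t)\ge1\}$ satisfies
  \begin{equation}\label{duty}
    |E\cap[s,t]|\ge d\,(t-s)-\tau_0\qquad\text{for all }[s,t]\subset I.
  \end{equation}
\end{itemize}
Any gain may vanish outside $E$. The last gain may switch arbitrarily fast, and
$\tau_0$ may be arbitrarily large. Two cases are of particular interest.

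\emph{The setting of \cite{OP}.} There the state stays in a compact set, the drift
vanishes at the origin, and each $\psi_i$ has a bounded derivative and a positive
lower bound. Hence (A1)--(A3) hold with a constant $\chi$, $d=1$ and $\tau_0=0$.

\emph{A global setting.} Suppose that $|\phi_i^j(X_i)|\le L_0|X_i|$ everywhere and
that the $\psi_i^j$ are constants, of any sign or zero. Then $g=G(v)$ with $G$
continuous. Suppose also that the schedule satisfies (A2), and that for some
$g_0>0$ the set $\{t:|G(v(t))|\ge g_0\}$ satisfies \eqref{duty}. Then (A1)--(A3)
hold with $\chi=G/g_0^2$, for every input and every initial state.

We now define the critical fraction. Let $Ax=[x_2,\dots,x_n,0]^\top$ and
$b=[0,\dots,0,1]^\top$. Call a norm $W$ on $\R^n$ \emph{smooth} if, away from the
origin, $W^2$ is $C^\infty$ with positive definite Hessian. For $\Gamma\ge0$, call
a smooth norm \emph{$\Gamma$-admissible} if, for all $x\ne0$,
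\begin{equation}\label{adm}
  \nabla W(x)\cdot Ax\le\Gamma W(x),\qquad\text{and}\qquad
  \nabla W(x)\cdot Ax\le-W(x)\ \text{ if }\ \nabla W(x)\cdot b=0 .
\end{equation}
The first inequality limits growth when control is lost. The second gives decay at
the points where the input has no effect on $W$. Put
\[
  \Gamma_n=\inf\{\Gamma\ge0:\text{ a $\Gamma$-admissible norm exists}\},\qquad
  d_n=\frac{\Gamma_n}{1+\Gamma_n}.
\]

The parametric Lyapunov equation of \cite{ZDL} shows that $d_n<1$. Define $P>0$ by
$P^{-1}=\int_0^\infty e^{-2t}e^{-At}bb^\top e^{-A^\top t}dt$. Then
$PA+A^\top P=-2P+Pbb^\top P$. Multiplying by $P^{-1}$ and taking traces gives
$b^\top Pb=2n$. For $W(x)=(x^\top Px)^{1/2}$, the Cauchy--Schwarz inequality now
yields
\begin{equation}\label{quad}
  W\,\nabla W\cdot Ax=-W^2+\tfrac12(b^\top Px)^2\le(n-1)W^2 .
\end{equation}
This norm is therefore $(n-1)$-admissible, and $d_n\le1-1/n$.

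\subsection{Direct Adaptive Control Theorem}

Fix a desired rate $\lambda>0$. For each integer $r\ge1$, fix one
$(\Gamma_n+1/r)$-admissible norm. A \emph{parameter} is a list
$\theta=(W,\sigma,\ell,h)$, in which $W$ is one of these norms, $\sigma$ is a
polynomial on $\R^q$ with rational coefficients, $\ell$ is a positive integer, and
$1/h$ is an integer larger than $\lambda$. Its control law is
\begin{equation}\label{law}
\begin{gathered}
  u=-h^{-n}\sigma(v)\,\alpha(\hat\xi),\qquad
  \alpha(\xi)=W(\xi)\,\nabla W(\xi)\cdot b,\\
  h\,\dot{\hat\xi}_i=\hat\xi_{i+1}+\binom ni\ell^i(x_1-\hat\xi_1),\qquad
  i=1,\dots,n,
\end{gathered}
\end{equation}
with $\hat\xi_{n+1}=0$ and $\alpha(0)=0$. The function $\alpha$ is homogeneous of
degree one and smooth away from the origin, so it is globally Lipschitz.

There are countably many parameters. Arrange them in a sequence
$\theta_1,\theta_2,\dots$ in which each occurs infinitely often. Adaptation
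proceeds in stages. Stage $k$ starts at time $t_k$, with $t_1=0$. It sets
$\hat\xi(t_k)=0$ and uses $\theta_k$ until the first time $t=t_{k+1}$, if there is
one, at which
\begin{equation}\label{update}
  |x_1(t)|=M_ke^{-\lambda(t-t_k)},\qquad\text{where}\quad
  M_k=|x_1(t_k)|+e^{k(1+t_k)}\Bigl(1+\int_0^{t_k}|u|\,dt\Bigr).
\end{equation}
Each stage has positive length, and each initial state gives a unique maximal
solution. The controller depends only on $n$, $q$ and $\lambda$, and it measures
only $x_1$ and $v$.

\begin{theorem}\label{main}
  Apply the controller \eqref{law}, \eqref{update} to the plant \eqref{plant}.
  Every maximal solution that satisfies {\rm(A1)--(A3)} with $d>d_n$ is defined on
  $[0,\infty)$ and has finitely many stages. Moreover, for a constant $C$ that
  depends on the solution,
  \[
    |x(t)|+|\hat\xi(t)|+|u(t)|\le Ce^{-\lambda t},\qquad t\ge0 .
  \]
\end{theorem}

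\begin{proof}
In Steps 1--3 we choose $W$, $\sigma$, $\ell$ and $h$, in this order, to obtain a
parameter $\theta^*$ and a constant $C^*$ with the following property. If
$\theta^*$ is started at a time $t_0$ with $\hat\xi(t_0)=0$, then
\begin{equation}\label{ideal}
  |x(t)|\le C^*e^{-\lambda(t-t_0)}|x(t_0)|
\end{equation}
for as long as it is in use. Steps 4 and 5 treat the adaptation.

\step{Step 1: the norm and the polynomial}
Since $d>d_n$, we can choose a norm $W$ from our list, with constant $\Gamma>0$,
and $\eps>0$ such that
\[
  \beta:=(1+\Gamma)d-\Gamma-4\eps>0 .
\]
By \eqref{adm}, $\nabla W\cdot b$ has no zero on the compact set where $W(\xi)=1$
and $\nabla W\cdot A\xi\ge-1+\eps$. Also,
$\nabla W\cdot b\,\alpha=W(\nabla W\cdot b)^2$. By homogeneity, there are $K>0$ and
$\delta\in(0,1)$ such that, for all $\xi\neq0$,
\begin{equation}\label{rates}
  \nabla W(\xi)\cdot\bigl(A\xi-\gamma b\,\alpha(\xi)\bigr)\le
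  \begin{cases}
    (\Gamma+\eps)W(\xi)&\text{if }\gamma\ge-2\delta,\\
    (-1+\eps)W(\xi)&\text{if }\gamma\ge K.
  \end{cases}
\end{equation}
By the Weierstrass theorem, choose $\sigma$ with
$|\sigma-(K+2)\chi|\le\delta L^{-n}$ on the range of $v$. Since $|g|\le L^n$,
\begin{equation}\label{sg}
  \sigma(v)g\ge-\delta\ \text{ on }I,\qquad \sigma(v)g\ge K+1\ \text{ on }E .
\end{equation}
Fix $\bar\mu>0$ with $L|\sigma(v)|\le\bar\mu$ for all times.

\step{Step 2: a system with frozen gains}
For $0\le\tau\le S$, consider the system with state $Z=(z,\hat\xi)$ given by
\begin{equation}\label{frozen}
  z_i'=a_iz_{i+1}\ \ (i<n),\qquad z_n'=-\mu(\tau)\alpha(\hat\xi),\qquad
  \hat\xi_i'=\hat\xi_{i+1}+\binom ni\ell^i(z_1-\hat\xi_1).
\end{equation}
Here the $a_i\in[-L,L]$ are constants, and $\mu$ is measurable with
$|\mu|\le\bar\mu$. Put $\gamma=a_1\cdots a_{n-1}\mu$. Suppose that
$\gamma\ge-2\delta$ on $[0,S]$ and that $\gamma\ge K$ on a measurable set
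$F\subset[0,S]$. We claim that there are $\ell$ and $C_1$, independent of $S$, $F$,
$\mu$ and the $a_i$, such that
\begin{equation}\label{frozenbound}
  |Z(S)|\le C_1\exp\bigl((\Gamma+2\eps)S-(1+\Gamma)|F|\bigr)|Z(0)| .
\end{equation}

Let $\xi_i=a_1\cdots a_{i-1}z_i$ and $\eta_i=\ell^{\,n-i}(\xi_i-\hat\xi_i)$. Then
$|\xi-\hat\xi|\le|\eta|$ and
\[
  \xi'=A\xi-\gamma b\,\alpha(\hat\xi),\qquad
  \eta'=\ell A_0\eta-\gamma b\,\alpha(\hat\xi),
\]
where $A_0$ is a fixed matrix with characteristic polynomial $(s+1)^n$. Let
$U=(\eta^\top P_0\eta)^{1/2}$, where $P_0>0$ and $P_0A_0+A_0^\top P_0<0$. Put
$r(\tau)=-1$ on $F$ and $r(\tau)=\Gamma$ elsewhere. By \eqref{rates} and the
Lipschitz property of $\alpha$, there is $c>0$, independent of $\ell$, such that
almost everywhere
\[
  W(\xi)'\le(r+\eps)W(\xi)+cU,\qquad U'\le-\frac{\ell}{c}\,U+c\,(W(\xi)+U).
\]
Choose $\ell$ so that $c\ell^{-1/2}\le\eps$ and $c\ell^{1/2}+c-\ell/c\le-1$. Then
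$V=W(\xi)+\ell^{-1/2}U$ satisfies $V'\le(r+2\eps)V$. Note that $V$ is a norm of
$(\xi,\hat\xi)$ and that $\int_0^Sr\,d\tau=\Gamma S-(1+\Gamma)|F|$.

If $F$ is nonempty, then $|a_1\cdots a_{n-1}|\ge K/\bar\mu$. In that case $|z|$ and
$|\xi|$ are comparable with uniform constants, and \eqref{frozenbound} follows. If
$F$ is empty, the bound on $V$ still shows that $|\hat\xi(\tau)|$ is at most a
constant times $e^{(\Gamma+2\eps)\tau}|Z(0)|$. Integrating the equations for
$z_n,\dots,z_1$ in turn gives a bound of the same form for $z$. This proves the
claim. Fix $S>0$ so that $C_1\le e^{\eps S}$.

\step{Step 3: the time scale}
Consider a block $[t_*,t_*+hS]\subset I$ on which \eqref{law} is used. Set
$\tau=(t-t_*)/h$ and $z_i=h^{i-1}x_i$. Then
\begin{equation}\label{scaled}
  z_i'=\psi_iz_{i+1}+h^i\phi_i\ \ (i<n),\qquad z_n'=\psi_nh^nu+h^n\phi_n,\qquad
  |h^i\phi_i|\le hL|z| .
\end{equation}
Take $a_i=\psi_i(t_*)$ and $\mu=\psi_n\sigma(v)$, the latter evaluated along the
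actual solution. Let $F$ be the set of $\tau\in[0,S]$ with $t\in E$. Below, $o(1)$
denotes a quantity that tends to zero with $h$, uniformly over all blocks.

By (A2), $\gamma=\sigma(v)g+o(1)$. Hence \eqref{sg} gives the hypotheses of Step~2
when $h$ is small. By (A2) and \eqref{scaled}, the actual $Z$ solves
\eqref{frozen} with a perturbation of size $o(1)|Z|$. The right side of
\eqref{frozen} vanishes at $Z=0$ and has a Lipschitz constant independent of $h$.
Gronwall's inequality thus gives $|Z(\tau)|\le C_2|Z(0)|$ on any block or initial
part of a block. It also shows that $Z(S)$ differs by $o(1)|Z(0)|$ from the
solution of \eqref{frozen} with the same initial value. The exponential in
\eqref{frozenbound} is at least $e^{-S}$, so for small $h$
\[
  |Z(S)|\le\exp\bigl((\Gamma+4\eps)S-(1+\Gamma)|F|\bigr)|Z(0)| .
\]
Multiply these inequalities over consecutive blocks that fill $[t_0,t]$. By
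\eqref{duty}, the total exponent is
\[
  \frac{(\Gamma+4\eps)(t-t_0)-(1+\Gamma)|E\cap[t_0,t]|}{h}
  \le\frac{(1+\Gamma)\tau_0-\beta(t-t_0)}{h}.
\]
A final incomplete block costs at most the factor $C_2$. Taking also
$h\le\beta/\lambda$, we obtain \eqref{ideal}.

\step{Step 4: adaptation stops}
By (A1), $|\dot x|\le c_0(|x|+|u|)$ for some $c_0$. Hence
\begin{equation}\label{growth}
  |x(t)|\le e^{c_0(t-s)}\Bigl(|x(s)|+c_0\int_s^t|u|\Bigr),\qquad[s,t]\subset I .
\end{equation}
Taking $s=0$ shows that $M_k>C^*|x(t_k)|$ whenever $k$ is large enough. If there
were infinitely many stages, one such stage would use $\theta^*$. By
\eqref{ideal} it would never meet condition \eqref{update}, a contradiction.

So there is a last stage $k$, whose parameter need not be $\theta^*$. During this
stage $|x_1(t)|\le M_ke^{-\lambda(t-t_k)}$. The filter in \eqref{law} has all its
eigenvalues at $-\ell/h<-\lambda$, so $\hat\xi$ and $u$ are $O(e^{-\lambda t})$. By
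\eqref{growth} there is no finite escape, and $I=[0,\infty)$.

\step{Step 5: the unmeasured states}
Let $t_*\in E$ and $a_i=\psi_i(t_*)$. Since $\chi(v)$ and the gains are bounded,
the $|a_i|$ have a positive lower bound independent of $t_*$. Use \eqref{scaled} on
$0\le\tau\le1$ with a new scale $\bar h\le1$ in place of $h$. This scale is
unrelated to the controller. By (A2) and Gronwall's inequality,
\[
  \Bigl|z_1(\tau)-\sum_{i=1}^na_1\cdots a_{i-1}z_i(0)\frac{\tau^{i-1}}{(i-1)!}\Bigr|
  \le o(1)|z(0)|+C_3\sup_{[t_*,t_*+\bar h]}|u|
\]
as $\bar h\to0$, uniformly in $t_*$. The maximum modulus on $[0,1]$ of the
polynomial on the left is at least a fixed positive multiple of $|z(0)|$. Fixing
$\bar h$ small, we conclude that
\[
  |x(t_*)|\le C_4\sup_{[t_*,t_*+\bar h]}(|x_1|+|u|)=O(e^{-\lambda t_*}),
  \qquad t_*\in E .
\]
By \eqref{duty}, every interval of length $(\tau_0+1)/d$ meets $E$. Inequality
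\eqref{growth} extends the estimate to all times.
\end{proof}

\begin{remark}
  If the list of norms is replaced by the single norm in \eqref{quad}, then
  $\alpha(\xi)=b^\top P\xi$ is linear and explicit, and the proof works for
  $d>1-1/n$. If $\chi$ can be taken constant, then constant polynomials $\sigma$
  suffice and $v$ need not be measured. Both simplifications apply in the setting
  of \cite{OP}.
\end{remark}

\begin{remark}
  The parameter $\theta^*$ and the constant $C^*$ depend only on $n$, $\lambda$,
  $L$, $d$, $\tau_0$, $\chi$, a bound on $v$, and the modulus of continuity in
  (A2). A designer who knows these can use $\theta^*$ from the start, and then
  \eqref{ideal} bounds the transient. In particular, if these data are valid while
  $|x|\le r_0$, solutions with $|x(0)|<r_0/C^*$ never leave that ball. Without such
  knowledge the search may cause a large transient. We make no claim about noise
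  or additive disturbances.
\end{remark}

\subsection{Performance Analysis: Optimality and Size of the Critical Fraction}

To show that $d_n$ cannot be lowered, we use the plant
\begin{equation}\label{bad}
  \dot x=Ax+Lx+v\,b\,u,\qquad v(t)\in\{0,1\}.
\end{equation}
It has the form \eqref{plant}, with two linear pieces and weights $v$ and $1-v$.
Let $\mathcal V(d,\tau_0)$ be the set of measurable schedules
$v:[0,\infty)\to\{0,1\}$ such that $\int_s^t(d-v)\le\tau_0$ whenever $s\le t$. For
these schedules, (A1)--(A3) hold globally with $\chi=1$.

For a given initial state, a \emph{causal law} assigns to each
$v\in\mathcal V(d,\tau_0)$ a locally integrable input on $[0,\infty)$, in such a way
that schedules which agree almost everywhere on $[0,t]$ receive inputs which agree
almost everywhere on $[0,t]$. Every deterministic causal controller whose
solutions exist for all time defines such a law. The controller may know the plant,
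measure $x$ and $v$, and have unlimited memory and gain.

\begin{theorem}\label{converse}
  Let $0<d<d_n$ and $\tau_0>0$. There is $L>0$ such that, for every $x(0)\ne0$ and
  every causal law, some $v\in\mathcal V(d,\tau_0)$ makes the solution of
  \eqref{bad} unbounded.
\end{theorem}

We will use the dual norm $N(p)=\max\{p\cdot x:W(x)\le1\}$. The functions $W^2/2$
and $N^2/2$ are Legendre transforms of each other, so $W$ is smooth exactly when
$N$ is. In that case $p=\nabla W(x)$ and $x=\nabla N(p)$ are inverse bijections
between the two unit spheres. Therefore \eqref{adm} is equivalent to
\begin{equation}\label{dual}
  \nabla N(p)\cdot A^\top p\le\Gamma N(p),\qquad\text{and}\qquad
  \nabla N(p)\cdot A^\top p\le-N(p)\ \text{ if }\ p\cdot b=0,
\end{equation}
for $p\neq0$. We also write $D_k=\operatorname{diag}(1,k^{-1},\dots,k^{1-n})$, so
that $D_kA=kAD_k$ and $D_kb=k^{1-n}b$.

\begin{proof}[Proof of Theorem \ref{converse}]
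The main difficulty is that the law may act on any time scale, while the schedule
has a limited budget of time without control. We first build a move that enlarges
the state, and then repeat it at speeds that depend on the remaining budget.

\step{Step 1: smoothing}
Suppose that a norm $N$, not necessarily smooth, satisfies for all $s\ge0$
\begin{equation}\label{rough}
  N(e^{sA^\top}p)\le e^{\Gamma s}N(p),\qquad\text{and}\qquad
  N(p-sA^\top p)\ge(1+s)N(p)\ \text{ if }\ p\cdot b=0 .
\end{equation}
We claim that $\Gamma_n\le\Gamma$. For small $\delta>0$, define the norm
$N_1(p)=\delta^{-1}\int_0^\delta N(e^{-sA^\top}p)\,ds$, so that
$N_1=(1+O(\delta))N$. The derivative of $N_1(e^{tA^\top}p)$ at $t=0$ exists and
equals
\[
  J(p)=\frac{N(p)-N(e^{-\delta A^\top}p)}{\delta}.
\]
Since $N_1$ is Lipschitz, this is also its derivative at $p$ in the direction
$A^\top p$. The function $J$ is continuous. By \eqref{rough}, $J\le\Gamma N_1$
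everywhere, and $J\le-(1-O(\delta))N_1$ where $p\cdot b=0$.

Next, let $\varphi$ be a smooth probability density on the $n\times n$ matrices,
supported within a small distance $\eta$ of the identity. Put
\[
  N_2(p)=\int N_1(Gp)\varphi(G)\,dG+\eta|p| .
\]
Near $p_0\ne0$ we can write $p=B(p)p_0$, with $B(p)$ invertible and smooth in $p$.
Changing the variable of integration to $GB(p)$ shows that $N_2$ is $C^\infty$
there. The integral is convex, so the term $\eta|p|$ makes the Hessian of $N_2^2$
positive definite. Since $GA^\top-A^\top G=O(\eta)$ on the support of $\varphi$,
\[
  \nabla N_2(p)\cdot A^\top p=\int J(Gp)\varphi(G)\,dG+O(\eta)|p| .
\]
As $\eta\to0$, this tends to $J(p)$ and $N_2$ tends to $N_1$, uniformly for $|p|=1$.

Given $\eps\in(0,1)$, choose $\delta$ and then $\eta$ small. Then $N_2$ satisfies
\eqref{dual} with $\Gamma+\eps$ and $-(1-\eps)$ in place of $\Gamma$ and $-1$. Its
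dual norm, composed with $D_k$ for $k=1/(1-\eps)$, is
$(\Gamma+\eps)/(1-\eps)$-admissible. The claim follows.

\step{Step 2: dynamic programming}
From now on let $\Gamma=d/(1-d)$, so that $\Gamma<\Gamma_n$. For a norm $W$ define
\[
  T_0W(x)=\max_{0\le s\le1}e^{-\Gamma s}W(e^{As}x),\qquad
  T_1W(x)=\inf_{u\in L^1[0,1]}\ \max_{0\le t\le1}e^tW(y(t)),
\]
where $\dot y=Ay+bu$ and $y(0)=x$. Both are norms that are at least $W$. For $T_1W$,
convexity holds because $y$ is linear in $(x,u)$. Both operators preserve order and
commute with multiplication by positive constants. Let $W_0=|\cdot|$,
$W_{j+1}=T_0T_1W_j$ and $W_\infty=\sup_jW_j$. We show that the subspace
$Y=\{x:W_\infty(x)<\infty\}$ is $\{0\}$.

For $s\in[0,1]$ we have $W_j(e^{As}x)\le e^{\Gamma s}W_{j+1}(x)$. Thus $Y$ is
invariant under $A$, and so it is spanned by the first $r$ coordinate vectors
$\mathbf e_1,\dots,\mathbf e_r$ for some $r\in\{0,\dots,n\}$.

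Suppose that $1\le r<n$. Choose trajectories $y^j$ from $\mathbf e_1$ with
\[
  e^tW_j(y^j(t))\le W_\infty(\mathbf e_1)+1/j,\qquad0\le t\le1 .
\]
They are uniformly bounded. The $W_j$ increase, so every limit point of a sequence
$y^j(s_j)$ lies in $Y$. Hence the last coordinate of $y^j$ tends to zero uniformly.
Integrating the other equations gives $y^j\to\mathbf e_1$ uniformly. At $t=1$ we get
$e\,W_i(\mathbf e_1)\le W_\infty(\mathbf e_1)$ for every $i$, which is impossible.

Suppose that $r=n$. Then $W_\infty$ is a norm, and Dini's theorem gives
$W_\infty\le(1+\eps_j)W_j$ with $\eps_j\to0$. Hence $T_0T_1W_\infty\le W_\infty$, and
so $T_1W_\infty=T_0W_\infty=W_\infty$. The identity for $T_0$ gives the first part of
\eqref{rough} for the dual norm $N$ of $W_\infty$. For the second part, let
$p\cdot b=0$ and $N(p)=1$, and choose $x$ with $W_\infty(x)=p\cdot x=1$. For small
$t>0$, choose a trajectory $y$ from $x$ with $e^\tau W_\infty(y(\tau))\le1+t^2$ on
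$[0,1]$. Let $\bar y$ be its mean over $[0,t]$. Since $(p\cdot y)'=p\cdot Ay$ is
bounded uniformly in $t$,
\[
  W_\infty(\bar y)\le1+t^2,\qquad p\cdot\bar y=1+O(t),\qquad
  p\cdot A\bar y=\frac{p\cdot y(t)-1}{t}\le-1+O(t).
\]
Pairing $p-sA^\top p$ with $\bar y$ and letting $t\to0$ gives
$N(p-sA^\top p)\ge1+s$. Step~1 now yields $\Gamma_n\le\Gamma$, a contradiction.

Thus $Y=\{0\}$. The increasing open sets $\{W_j>2^{n+1}\}$ cover the Euclidean unit
sphere. By compactness, there is $j_*$ with
\begin{equation}\label{large}
  W_{j_*}(x)\ge2^{n+1}|x|\qquad\text{for all }x .
\end{equation}

\step{Step 3: one move}
Put $y=e^{-Lt}x$ and $w=e^{-Lt}u$, so that $\dot y=Ay+vbw$ and $w$ depends causally
on $v$. Suppose the schedule has been built up to some time, at which the state is
$y$. Given $j\ge1$, extend it as follows.

First set $v=0$ for a time $s$ that attains the maximum defining
$T_0(T_1W_{j-1})(y)$. Next, consider the input that the law produces if $v=1$ from
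then on. Keep $v=1$ for a time $t$ that attains, for this input, the maximum in the
definition of $T_1W_{j-1}$. By causality, the state $y^+$ reached in this way does
not depend on the later schedule. It satisfies
$e^{t-\Gamma s}W_{j-1}(y^+)\ge W_j(y)$.

Do this for $j=j_*,\dots,1$, and call the result a \emph{move}. It lasts at most
$H=2j_*$. In the variable $D_ky$ and the time $kt$ the equation keeps its form, so a
move can be made at any speed $k>0$. It then lasts at most $H/k$. Let $\Delta$ be
the integral of $d-v$ over the move. This is $1-d$ times the difference between
$\Gamma$ times the time with $v=0$ and the time with $v=1$. By \eqref{large}, the
state $y^+$ at the end of the move satisfies
\begin{equation}\label{move}
  |D_ky^+|\ge2^{n+1}\exp\Bigl(\frac{k\Delta}{1-d}\Bigr)|D_ky| .
\end{equation}

\step{Step 4: the schedule}
Put
\[
  c_0=\frac{\tau_0}2,\qquad Q=\max\Bigl\{2H,\ c_0,\ \frac{H^2}{(1-d)\log2}\Bigr\},
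  \qquad m=\frac Q{1-d},\qquad L=\frac m{c_0}.
\]
Starting at $s_0=0$, make move $j=0,1,\dots$ at speed $k_j=Q/c_j$. Let
$[s_j,s_{j+1}]$ be its interval and $\Delta_j$ its integral, and set
$c_{j+1}=\min\{c_0,\,c_j-\Delta_j\}$. Then
\[
  |\Delta_j|\le s_{j+1}-s_j\le\frac{Hc_j}Q\le\frac{c_j}2\le\frac{\tau_0}4 .
\]
In particular $0<c_j\le c_0$, $k_j\ge1$ and $k_{j+1}\le2k_j$.

Since $\Delta_j\le c_j-c_{j+1}$, the integral of $d-v$ over consecutive complete
moves is at most $\tau_0/2$. Two incomplete moves add at most $\tau_0/2$. Hence the
schedule lies in $\mathcal V(d,\tau_0)$; if the $s_j$ have a finite limit, we
continue it by $v=1$. The same bound applies to every initial part continued by
$v=1$. So the law is defined on all the schedules consulted in Step~3.

Let $\Pi_j=\log|D_{k_j}y(s_j)|+m\log c_j$ and $r_j=\Delta_j/c_j$, so that
$|r_j|\le H/Q\le1/2$. The difference $\Pi_{j+1}-\Pi_j$ has four parts.
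\begin{itemize}
\item By \eqref{move}, the move contributes at least $(n+1)\log2+mr_j$.
\item Replacing $k_j$ by $k_{j+1}$ contributes at least $-(n-1)\log2$.
\item Replacing $c_j$ by $c_j-\Delta_j$ contributes
  $m\log(1-r_j)\ge-mr_j-mr_j^2\ge-mr_j-\log2$.
\item Taking the minimum with $c_0$ contributes at least
  $-m|\Delta_j|/c_0\ge-L(s_{j+1}-s_j)$.
\end{itemize}
Summing gives $\Pi_j\ge\Pi_0+j\log2-Ls_j$. On the other hand,
$\Pi_j\le\log|y(s_j)|+m\log c_0$. Therefore
$|x(s_j)|=e^{Ls_j}|y(s_j)|\ge2^j|D_{k_0}x(0)|$, which is unbounded.
\end{proof}

It remains to determine how large the critical fraction is.

\begin{theorem}\label{values}
  The sequence $d_n$ is nondecreasing, with $d_1=0$ and
  $d_2=\omega/(1+\omega)=0.2178\ldots$, where $\omega e^{1+\omega}=1$. For every $n$,
  \[
    1-\frac{30}{n+28}\le d_n\le1-\frac1n .
  \]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{quad}, and it gives $d_1=0$.

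\step{Step 1: order two}
Calculus gives $\omega=\max_{s>1}s^{-1}\log(s-1)$. Thus $\omega$ is the least number
such that $|1-s|\le e^{\omega s}$ for all $s\ge0$. The norm
$W(x)=\sup_{s\ge0}e^{-\omega s}|x_1+sx_2|$ satisfies
\[
  W(e^{As}x)\le e^{\omega s}W(x),\qquad W(x)\ge|x_1|,\qquad W(1,-1)=1 .
\]
Its dual has $N(1,0)=1$ and $N(1,-s)\ge1+s$. So \eqref{rough} holds with
$\Gamma=\omega$, and the first step of the preceding proof gives
$\Gamma_2\le\omega$.

Conversely, let $W$ be $\Gamma$-admissible, and let $x=(1,-a)$ minimize $W$ on the
line $x_1=1$. Then $\nabla W(x)=(W(x),0)$, and \eqref{adm} gives $a\ge1$. Also,
$W(y)\ge W(x)|y_1|$ for all $y$. Taking $y=e^{As}x$ gives $|1-as|\le e^{\Gamma s}$
for $s\ge0$. Hence $\Gamma\ge a\omega\ge\omega$.

\step{Step 2: norms on polynomials}
Identify $p\in\R^n$ with the polynomial $f(t)=p\cdot e^{-At}b$, of degree less than
$n$. Then $f(0)=p\cdot b$, and $A^\top p$ corresponds to $-f'$. Writing $DN$ for the
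differential of $N$, condition \eqref{dual} becomes
\begin{equation}\label{poly}
  DN(f)[f']\ge-\Gamma N(f),\qquad\text{and}\qquad
  DN(f)[f']\ge N(f)\ \text{ if }\ f(0)=0,
\end{equation}
for $f\ne0$. Restricting $N$ to polynomials of lower degree shows that
$\Gamma_{n-1}\le\Gamma_n$.

Let $N$ satisfy \eqref{poly}. Fix $a>0$ and put
\[
  \|f\|=\int_0^\infty e^{-t}|f(t)|\,dt,\qquad \Psi(f)=|f(0)|+\|f'+af\| .
\]
Variation of constants gives $\|f\|\le\Psi(f)/a$. Suppose that $\kappa$ is a
polynomial of degree less than $n$ such that
\begin{equation}\label{kappa}
  \kappa(0)=1,\qquad\Psi(r)\le\tfrac25a,\qquad\text{where }r=\kappa'+a\kappa .
\end{equation}
We claim that $\Gamma\ge a/3$.

For any $f$, the polynomial $f_s=f(\cdot+s)-f(s)\kappa$ vanishes at zero, and
\[
  \partial_sf_s=f_s'+f(s)\,r-(f'+af)(s)\,\kappa .
\]
By \eqref{poly}, for almost every $s$,
\[
  \frac d{ds}N(f_s)\ge N(f_s)-|f(s)|N(r)-|(f'+af)(s)|N(\kappa).
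\]
Multiply by $e^{-s}$ and integrate over $[0,\infty)$. Since $N(f_s)$ grows at most
polynomially, we get $N(f_0)\le\|f\|N(r)+\|f'+af\|N(\kappa)$. As
$f=f_0+f(0)\kappa$, it follows that
\[
  N(f)\le\Psi(f)\bigl(N(\kappa)+N(r)/a\bigr).
\]
Taking $f=r$ gives $N(r)\le\frac23aN(\kappa)$. The claim follows from
\[
  -\Gamma N(\kappa)\le DN(\kappa)[r-a\kappa]\le N(r)-aN(\kappa)
  \le-\tfrac13aN(\kappa).
\]

\step{Step 3: construction of $\kappa$}
Let $n\ge3$, $j=\lfloor(n-1)/2\rfloor$ and $a=j/5$. The Laguerre polynomials
$\Lambda_i(t)=\sum_l\binom il(-t)^l/l!$ are orthonormal on $[0,\infty)$ for the
weight $e^{-t}$. Put
\[
  \pi=\Bigl(\frac{\Lambda_0+\dots+\Lambda_j}{j+1}\Bigr)^2 .
\]
Then $\deg\pi=2j<n$ and $\|\pi\|=1/(j+1)$. Write $\pi(-t)=\sum_l\pi_lt^l$. The
coefficients are nonnegative, with $\pi_0=1$, $\pi_1=j$ and $\pi_2\ge j^2/4$. Hence
the numbers $w_l=l!\,\pi_l/a^l$ satisfy $w_0=1$, $w_1=5$ and $w_2\ge25/2$. Define
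\[
  B=\sum_l(l+1)w_l,\qquad
  \kappa(t)=\frac{a^2}B\int_0^\infty s\,e^{-as}\pi(t-s)\,ds .
\]
This is a polynomial of degree $2j$ with $\kappa(0)=1$. Integration by parts gives
\[
  r(t)=\frac{a^2}B\int_0^\infty e^{-as}\pi(t-s)\,ds,\qquad r'+ar=\frac{a^2}B\,\pi .
\]
Consequently $\Psi(r)=\frac aB\bigl(\sum_lw_l+\frac a{j+1}\bigr)$. Now
\[
  \frac25B-\sum_lw_l=\sum_l\frac{2l-3}5\,w_l\ge-\frac35-1+\frac52>\frac15>\frac a{j+1},
\]
so \eqref{kappa} holds. Therefore $\Gamma_n\ge j/15\ge(n-2)/30$. The resulting bound
$\Gamma_n\ge(n-2)/30$ is trivial for $n\le2$. Since $1-d_n=1/(1+\Gamma_n)$, the
proof is complete.
\end{proof}

\begin{remark}
  A global result needs some restriction on growth. For $\dot x=x^2+vu$, with $v=0$
  on $[0,\tau_0]$ and $v=1$ afterwards, every solution with $x(0)>1/\tau_0$ escapes
  before control returns.

  For $n\ge2$, assumption (A2) cannot simply be dropped either. Fix $d\in(0,d_n)$,
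  take $L$ from Theorem~\ref{converse}, and multiply the vector field of the piece
  $v=0$ in \eqref{bad} by $\vartheta>1$. The causal change of time
  $t\mapsto\int_0^t(v+\vartheta(1-v))$ turns this plant back into \eqref{bad}. In the
  original time, the schedules of Theorem~\ref{converse} satisfy \eqref{duty} with
  the fraction $\vartheta d/(\vartheta d+1-d)$, which tends to one as
  $\vartheta\to\infty$. So, without (A2), no fraction below one suffices for the
  whole class.
\end{remark}

\section{Conclusions}

We have shown that the pieces of a time-varying strict feedback structure need not
all be controllable. Under (A1)--(A3), one adaptive controller that measures $x_1$
and $v$ gives exponential convergence to the origin whenever the plant is
controllable during a fraction $d>d_n$ of the time. This includes the solutions
allowed by the hypotheses of \cite{OP}. For $0<d<d_n$, the class contains a plant on
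which every deterministic causal controller fails for some schedule. The critical
fraction of time without control is about $78.2\%$ for $n=2$, and it is of order
$1/n$ for large $n$.

We have not decided the boundary case $d=d_n$ for $n\ge2$, or computed $d_n$ for
$n\ge3$. The optimality statement concerns schedules with no bound on their
switching rate, and it makes no claim about smoother ones.

\begin{thebibliography}{99}

\bibitem{KKK}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~Kokotovi\'c, \emph{Nonlinear and Adaptive
Control Design}. Wiley, 1995.

\bibitem{OP}
R.~Ord\'o\~nez and K.~M. Passino, ``Adaptive control for a class of nonlinear systems
with a time-varying structure,'' \emph{IEEE Trans. Automat. Control}, vol.~46, 2001
(arXiv preprint, July 2000).

\bibitem{BR}
C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free
control scheme with prescribed performance for unknown pure feedback systems,''
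\emph{Automatica}, vol.~50, 2014.

\bibitem{BIR}
T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control -- a survey,''
arXiv:2310.03449.

\bibitem{KAK}
I.~Karafyllis, A.~Aslanidis, and M.~Krsti\'c, ``Partial-state deadzone-adapted
disturbance suppression control for strict-feedback systems,'' arXiv:2610.05797.

\bibitem{CA}
K.~Chen and A.~Astolfi, ``Adaptive control for systems with time-varying
parameters,'' \emph{IEEE Trans. Automat. Control}, vol.~66, 2021.

\bibitem{LL}
H.~Lei and W.~Lin, ``Universal adaptive control of nonlinear systems with unknown
growth rate by output feedback,'' \emph{Automatica}, vol.~42, 2006.

\bibitem{YZL}
X.~Yan, W.~X. Zheng, and Y.~Liu, ``Adaptive output-feedback tracking for nonlinear
systems with rather general control coefficients,'' \emph{Int. J. Robust Nonlinear
Control}, 2019.

\bibitem{SA}
S.~Srikant and M.~R. Akella, ``Persistence filter-based control for systems with
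time-varying control gains,'' \emph{Systems Control Lett.}, vol.~58, 2009.

\bibitem{MCS}
G.~Mazanti, Y.~Chitour, and M.~Sigalotti, ``Stabilization of two-dimensional
persistently excited linear control systems with arbitrary rate of convergence,''
\emph{SIAM J. Control Optim.}, vol.~51, 2013.

\bibitem{SK}
A.~Scheinker and M.~Krsti\'c, ``A universal extremum seeking-based stabilizer for
unknown LTV systems with unknown control directions,'' in \emph{Proc. American
Control Conf.}, 2012.

\bibitem{CS}
Y.~Chitour and M.~Sigalotti, ``On the stabilization of persistently excited linear
systems,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010; arXiv:0810.2122.

\bibitem{Mar}
B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori
information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol.~6, 1985.

\bibitem{FB}
M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching
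control,'' \emph{IEEE Trans. Automat. Control}, vol.~31, 1986.

\bibitem{EK}
F.~Esfandiari and H.~K. Khalil, ``Output feedback stabilization of fully
linearizable systems,'' \emph{Int. J. Control}, vol.~56, 1992.

\bibitem{QL}
C.~Qian and W.~Lin, ``Output feedback control of a class of nonlinear systems: a
nonseparation principle paradigm,'' \emph{IEEE Trans. Automat. Control}, vol.~47,
2002.

\bibitem{Bla}
F.~Blanchini, ``Nonquadratic Lyapunov functions for robust control,''
\emph{Automatica}, vol.~31, 1995.

\bibitem{Sch}
R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge
University Press, 2014.

\bibitem{DPT}
C.~De~Persis and P.~Tesi, ``Input-to-state stabilizing control under
denial-of-service,'' \emph{IEEE Trans. Automat. Control}, vol.~60, 2015.

\bibitem{ZDL}
B.~Zhou, G.~Duan, and Z.~Lin, ``A parametric Lyapunov equation approach to the design
of low gain feedback,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.

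\end{thebibliography}

\end{document}
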